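# Accidental Isomorphism: Near-Tight Error Bounds for Sampling-Based Evaluation of Optimization Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based evaluators such as ORGEval compare two optimization models by sampling data and testing the resulting instances for isomorphism. With discrete data, different models can produce isomorphic instances by accident. We determine how often this can happen, up to polylogarithmic factors, for LP and MILP models of fixed dimensions whose coefficients are constants or parameters.

If two such models of total size $N$ are not isomorphic and a parameter occupies $r$ coefficients, then at most $O(r\log^5N)$ values of that parameter make them isomorphic. Hence parameters drawn independently and uniformly from $\ell$ values hide the difference with probability $O(N\log^5N/\ell)$, whereas the birthday bound gives $O(N^2/\ell)$.

Conversely, we construct LPs with different optimal values on almost all real data that ORGEval accepts with probability $\Omega(N/\ell)$ for every $\ell\ge N$. We also construct non-isomorphic models whose instances are isomorphic on all data with fewer than $c\sqrt N$ distinct values, for an absolute constant $c>0$, and we show that the exponent $1/2$ is optimal. The upper bounds use the classification of finite simple groups.

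## 1 Introduction

An optimization model is written once and reused with many data sets, so an evaluator of machine-written models has to judge them across data. Wang et al. (2025) formalize this requirement as *model isomorphism*: a single permutation of variables and constraints must match the two models for all data. Their method, ORGEval, samples data and compares the two instances with the Weisfeiler–Lehman (WL) test. They prove that this comparison is exact on symmetric decomposable instances.

The step from instances to models rests on the observation that isomorphism of instances survives a change of data. For continuous data this holds almost surely. For data drawn from $\ell$ values it can fail, because equal coefficients permit new isomorphisms. The analysis of Wang et al. treats discrete data only in the limit $\ell\to\infty$. Since the instances in question really are isomorphic, no stronger isomorphism test can remove this error.

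We determine the worst-case size of the error. Keeping all coefficients distinct takes about $N^2$ values. We show that $N^{1+o(1)}$ values already suffice, although many coefficients then collide, and that linearly many are necessary.

Our contributions are the following. They are stated here for models whose coefficients are constants or parameters.

1. We prove a Schwartz–Zippel lemma for isomorphism: a parameter with $r$ occurrences has $O(r\log^5N)$ values that make two non-isomorphic models isomorphic (Section 3.1).
2. We deduce upper bounds on the probability of an accident and on the number of distinct data values needed to expose a difference (Section 3.2).
3. We construct LP models that match all these bounds up to polylogarithmic factors, and on which ORGEval itself errs (Section 4).

## 2 Problem Formulation

Logarithms are to base 2.

### 2.1 Definitions for Models

**Definition 1 (Model).** A model $\mathcal M$ with parameters $\theta\in\mathbb R^p$ is a program $\min\{\mathbf c^\top\mathbf x:\mathbf A\mathbf x\circ\mathbf b\}$. Its dimensions, constraint senses and variable types are fixed, and the entries of $\mathbf A,\mathbf b,\mathbf c$ are real polynomials in $\theta$. The model is *plain* if every entry is a constant or a single parameter. Its *size* is the number of rows, columns and nonzero entries of $\mathbf A$.

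**Definition 2 (Model Isomorphism).** We write $\mathcal M_1\sim\mathcal M_2$ if a permutation of rows and a permutation of columns turn one model into the other, with entries compared as polynomials. Instances are models without parameters.

For a pair of models we use four quantities.

- $N$ is the sum of their sizes.
- $r_i\ge1$ is the number of entries, in both models together, that involve $\theta_i$.
- $R=\sum_i r_i$.
- The *width* is $w=\max_i\delta_ik_i^2$. Here $k_i$ is the number of distinct polynomials among the entries involving $\theta_i$, and $\delta_i$ is their largest degree in $\theta_i$.

Plain pairs have $w=1$ and $R\le N$. Allowing also the entries $-\theta_i$ gives $w\le4$.

### 2.2 Accidental Isomorphism

**Definition 3 (Accident and Root).** Let $\mathcal M_1\not\sim\mathcal M_2$. An *accident* is a data vector $\theta$ with $\mathcal M_1(\theta)\sim\mathcal M_2(\theta)$. A *root* of $\theta_i$ is a real number whose substitution for $\theta_i$, with the other parameters left free, makes the models isomorphic.

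In a plain pair, substituting a value other than zero and the constants of the pair only renames a symbol. So a parameter has at most $N+1$ roots. Substituting the parameters one at a time gives the *birthday bound*: uniform data from $\ell$ values cause an accident with probability at most $p(N+1)/\ell$.

For equivalence under an arbitrary permutation group, this bound has the right order. If only even permutations of coordinates are allowed, then $(\theta_1,\theta_2,\theta_3,\dots,\theta_p)$ and $(\theta_2,\theta_1,\theta_3,\dots,\theta_p)$ are equivalent exactly when two parameters coincide. Any improvement must therefore use the fact that the symmetries of a model are those of a graph.

## 3 Methodology

### 3.1 Counting Roots

Put $L=6001\lceil\log N\rceil^5$.

**Theorem 3.1.** *If $\mathcal M_1\not\sim\mathcal M_2$, then $\theta_i$ has at most $wr_iL$ roots.*

No assumption is made on the symmetries of the models. The proof is in Appendix C.

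The idea is as follows. Each root supplies a bijection that is an isomorphism except that it confuses $\theta_i$ with one constant. We study the group generated by these bijections, and repeatedly give up a few roots in exchange for smaller orbits. When no such exchange is available, the group contains large alternating groups acting on disjoint sets of coefficients. The odd permutations of these sets then also come from symmetries of the underlying graphs. This lets us contract each set to a point and continue. If there are too many roots, the process ends with an isomorphism of the models.

### 3.2 Guarantees for Sampled Data

**Theorem 3.2.** *Let $\mathcal M_1\not\sim\mathcal M_2$.*

1. *If the parameters are independent and each takes any given value with probability at most $1/\ell$, then an accident has probability at most $wRL/\ell$.*
2. *If $S\subset\mathbb R$ has more than $wL\max_ir_i$ elements, then some $\theta\in S^p$ is not an accident.*
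3. *If the pair is plain, the same conclusion holds whenever $|S|>\sqrt{RL}$ and $S$ avoids zero and the constants of the pair.*

*Proof.* Substitute the parameters one at a time. This never increases $N$, $w$ or $r_i$. While the pair is non-isomorphic, at most $wr_iL$ values of the next parameter $\theta_i$ make it isomorphic. A union bound gives part 1, and avoiding these values gives part 2.

For part 3, fewer than $\sqrt{RL}$ parameters have $r_i>\sqrt{R/L}$. Give them distinct values from $S$, which only renames symbols. Each remaining parameter has at most $\sqrt{RL}$ roots when its turn comes. ∎

Part 1 bounds the false acceptance rate of every test that accepts only isomorphic instances. This includes ORGEval on symmetric decomposable instances.

## 4 Hard Models and Analysis

### 4.1 Hard Models

Let $E_1,\dots,E_q$ be $m$-element sets of parameter indices, with $m\ge2$. A *tie* is a pair $(h,\{i,j\})$ with $i\ne j$ in $E_h$ and $\theta_i=\theta_j$. An instance is *unfoldable* if the WL test gives all its nodes distinct colors. Unfoldable instances are symmetric decomposable.

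**Theorem 4.1.** *There are plain LP models $\mathcal M_+,\mathcal M_-$ with $N=\Theta(qm2^m)$ and $r_i=2|\{h:i\in E_h\}|$, feasible and bounded for all data, with the following properties.*

1. *If there is no tie, the two instances have different optimal values.*
2. *If there is a tie, the two instances are isomorphic.*
3. *If $m\ge4$ and there is exactly one tie, both instances are unfoldable, so ORGEval declares them equivalent.*

The construction and proof are in Appendix A. By part 1, $\mathcal M_+\not\sim\mathcal M_-$.

### 4.2 Lower Bounds

**Corollary 4.2.** *For all $q\ge1$ and $m\ge2$ there are non-isomorphic plain LP pairs of each of the following kinds.*

1. *$N=\Theta(qm2^m)$, and a parameter with $2q$ occurrences has $q(m-1)$ roots.*
2. *$N=\Theta(qm2^m)$ and $R=2qm$. Put $n=q\binom m2$. Independent uniform data from $\ell$ values cause an accident with probability at least $1-e^{-n/\ell}$. If $m\ge4$ and $\ell\ge N$, ORGEval accepts with probability at least $n/(2\ell)$.*
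3. *For even $m$, $N=\Theta(q^2m2^m)$, all $r_i=2q$, and every data vector with fewer than $(q+1)m/2$ distinct values is an accident.*

*Proof.* For part 1, take $q$ sets that pairwise share only the index 1. Replace all other parameters by distinct constants. Each of these constants is a root of $\theta_1$.

For part 2, take $q$ disjoint sets. There is no tie with probability at most $\big(\prod_{a<m}e^{-a/\ell}\big)^q=e^{-n/\ell}$. The $n$ possible ties are pairwise independent events of probability $1/\ell$. By the Bonferroni inequality, exactly one occurs with probability at least $n/\ell-n(n-1)/\ell^2$. This is at least $n/(2\ell)$ when $\ell\ge N\ge2n$.

For part 3, split the parameters into $q+1$ groups of size $m/2$ and take all unions of two groups. Any two equal parameters then form a tie. ∎

Taking $m=4$ in part 2 gives the acceptance probability $\Omega(N/\ell)$. Taking $m=2$ in part 3 gives models that agree on all data with fewer than $c\sqrt N$ values. On such data, repeating the test does not help. Table 1 compares the bounds.

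| Quantity | Lower bound | Upper bound |
|---|---|---|
| Roots of a parameter with $r$ occurrences | $\Omega(r\log(N/r))$ | $O(r\log^5N)$ |
| Probability of an accident, $\ell\ge N$ | $\Omega(R\log(N/R)/\ell)$ | $O(R\log^5N/\ell)$ |
| Distinct values needed to expose a difference | $\Omega(\sqrt N)$ | $O(\sqrt N\log^{5/2}N)$ |
| The same, if each parameter occurs once per model | $\Omega(\log N)$ | $O(\log^5N)$ |

*Table 1: Worst case over plain pairs. The lower bounds hold along the families of Corollary 4.2.*

## 5 Conclusion

For plain models of fixed dimensions, the worst-case error of a sampled isomorphism test is $R/\ell$ up to polylogarithmic factors, until this ratio reaches one. The error remains even when the WL test is exact.

Our upper bounds are asymptotic, and their constants are too large to guide the choice of $\ell$ at benchmark sizes. The hard models are artificial and say nothing about how often accidents occur in practice. We leave open whether $\log^5N$ can be replaced by $\log N$, and what the right dependence on the width is.

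## References

- L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016. arXiv:1512.03547.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- Z. Chen, J. Liu, X. Wang, J. Lu, W. Yin. On representing mixed-integer linear programs by graph neural networks. *ICLR*, 2023.
- T. Church, J. Ellenberg. Homology of FI-modules. *Geometry & Topology* 21, 2017.
- J. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.
- S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
- E. Horváth, G. Makay, R. Pöschel, T. Waldhauser. Invariance groups of finite functions and orbit equivalence of permutation groups. arXiv:1210.1015, 2012.
- L. Jaffke, M. de Oliveira Oliveira, H. R. Tiwary. Compressing permutation groups into grammars and polytopes. arXiv:2001.05583, 2020.
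- J. Köbler, U. Schöning, J. Torán. *The Graph Isomorphism Problem: Its Structural Complexity*. Birkhäuser, 1993.
- H. Li, M. Hai. Falsification-based verification of LLM-generated optimization models. arXiv:2607.16646, 2026.
- M. Liebeck. On graphs whose full automorphism group is an alternating group or a finite classical group. *Proc. London Math. Soc.* 47, 1983.
- E. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.* 25, 1982.
- A. Maróti. On the orders of primitive groups. *J. Algebra* 258, 2002.
- J. C. Moore. Homotopie des complexes monoïdaux, I. *Séminaire Henri Cartan* 7, 1955.
- H. Robbins, C. Lawless, M. Udell, E. Vitercik. FLARE: Verifying MILP reformulations with LLM-based theorem proving. arXiv:2608.25220, 2026.
- J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.
- Z. Wang, Z. Zhu, Z. Li, et al. ORGEval: Graph-theoretic evaluation of LLMs in optimization modeling. arXiv:2510.27610, 2025.
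- P. Zhu, J. Xu. ModelEquivBench: Certifying multi-relational evaluation of LLM-generated optimization models. arXiv:2607.29431, 2026.
- R. Zippel. Probabilistic algorithms for sparse polynomials. *EUROSAM*, 1979.

## A Model Construction

### A.1 The Models

Each model chooses an ordering of every $E_h$ and pays $\theta_i$ times the position of $i$, up to an additive term that does not depend on the orderings. The product of the signs of the orderings must be $+1$ in $\mathcal M_+$ and $-1$ in $\mathcal M_-$. We write this as a shortest path LP.

Gadget $h$ has as nodes the signed basis monomials $\pm e_S$, $S\subseteq E_h$, of the exterior algebra on $\{e_i:i\in E_h\}$. Here $e_\emptyset=1$. For $v=\pm e_S$ and $i\in E_h\setminus S$, there is an arc from $v$ to $v\wedge e_i$ with *label* $i$ and *rank* $|S|+1$.

Identify the nodes $\pm e_{E_h}$ of gadget $h$ with the nodes $\pm1$ of gadget $h+1$. The source is the node $+1$ of gadget 1. The sink of $\mathcal M_\pm$ is $\pm e_{E_q}$.

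There is a variable $x_a$ for each arc, and a free variable $y_{h,i}$ for each $i\in E_h$. The objective is to minimize $\sum_{h,i}\theta_iy_{h,i}$. The rows are:

- $x_a\ge0$ for each arc;
- for each node, outflow minus inflow equals $1$ at the source, $-1$ at the sink, and $0$ elsewhere;
- the *position rows* $y_{h,i}-\sum_a\operatorname{rank}(a)\,x_a=h+1$, summed over the arcs of gadget $h$ with label $i$.

Each gadget has $m2^m$ arcs, which gives the stated size.

### A.2 Proof of Theorem 4.1

The network is acyclic, so the feasible flows are the convex combinations of source–sink paths. A path is a choice of orderings with the prescribed product of signs. Since $m\ge2$, both models are feasible and bounded. On a path, $y_{h,i}-h-1$ is the position of $i$ in the ordering of $E_h$.

**Part 1.** Without ties, each $E_h$ has a unique cheapest ordering, by the rearrangement inequality. This choice is feasible in exactly one model, so the other has a strictly larger optimum.

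**Part 2.** Let $(h,\{i,j\})$ be a tie. Exchanging $e_i$ and $e_j$ is an automorphism of gadget $h$ that fixes $\pm1$ and swaps $\pm e_{E_h}$. Apply it together with the exchange of $y_{h,i}$ and $y_{h,j}$ and of their rows. Apply the identity on earlier gadgets and $v\mapsto-v$ on later ones. This maps $\mathcal M_+(\theta)$ to $\mathcal M_-(\theta)$.

**Part 3.** We assume collision-free hashing, as Wang et al. do. Call a set of rows or columns *visible* if it is a union of WL color classes. The WL coloring is a stable partition (Chen et al., 2023). Thus sets defined by costs, senses or right-hand sides are visible. Moreover, the columns with a given coefficient sum over a visible set of rows form a visible set, and likewise with rows and columns exchanged. We identify each node with its row.

The position rows of a gadget form a visible set by their right-hand side, so its $y$-variables do too. If label $k$ is not tied in that gadget, its $y$-variable is singled out by its cost. Hence its row is visible, and so is the set of arcs of the gadget with label $k$. A node has at most one outgoing and one incoming arc in this set. So visibility of single nodes spreads in both directions along untied arcs.

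Each gadget has at least two untied labels $k,k'$, and $v\wedge e_k\wedge e_{k'}=(-v)\wedge e_{k'}\wedge e_k$. Hence any two nodes of a gadget that contain the same tied labels are connected by untied arcs. Starting from the source and the sink, every node is therefore visible, except possibly those of the tied gadget that contain exactly one of $i,j$.

In that gadget, the successors of $1$ show that $\{e_i,e_j\}$ is visible. The predecessors of $e_i\wedge e_j$ show that $\{e_i,-e_j\}$ is visible. So $e_i$ and $e_j$ are visible, and then so is every node. Arcs are determined by their ends, and they separate all remaining rows and columns. ∎

## B Related Work

**Evaluation of optimization models.** Wang et al. (2025) introduced the test studied here, building on the WL analysis of Chen et al. (2023). Zhu and Xu (2026) report pairs with equal feasible sets that ORGEval rejects; we study the opposite error. Li and Hai (2026) study the detection limits of falsification tests. Robbins et al. (2026) avoid sampling by proving reformulations in Lean.

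**Identity testing and invariants.** The substitution argument for Theorem 3.2 is that of Schwartz (1980) and Zippel (1979). Their lemma can also be applied to a separating polynomial invariant. For weighted graphs on $n$ vertices, the degree bound of Hordan et al. (2026) then gives error $O(n^3/\ell)$. For plain models with $n$ rows and columns we have $N=O(n^2)$, and $N=O(n)$ if they are sparse. The even-permutation example of Section 2.2 is the one in Horváth et al. (2012, Proposition 3.3).

**Groups and graph isomorphism.** Our construction passes a parity along a chain of gadgets. This idea comes from Cai, Fürer and Immerman (1992) and from OR-functions for graph isomorphism (Köbler et al., 1993). The upper bound uses block systems as in Luks (1982) and supports as in Babai (2016).

Liebeck (1983) proved that graphs whose full automorphism group is alternating are exponentially large. As Jaffke et al. (2020) point out, this does not cover an alternating group induced on a subset, so we prove the auxiliary statement we need as Lemma C.2. Its filling step adapts Moore's (1955) proof that simplicial groups are Kan complexes. The use of spare points there was suggested by the theory of FI-modules (Church and Ellenberg, 2017).

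## C Counting Roots

Throughout, $|\Omega|=N\ge2$ and $t=\lceil\log N\rceil$. For a group $\Delta$ and a set $U$, we write $\Delta_U$ for the setwise stabilizer and $\Delta_U^U$ for the group it induces on $U$.

### C.1 Connection between Roots and Colored Systems

The *2-closure* $\Delta^{(2)}$ of $\Delta\le\mathrm{Sym}(\Omega)$ is the group of permutations that agree with some element of $\Delta$ on each pair of elements. It preserves every $\Delta$-invariant subset and binary relation.

**Definition C.1 (System).** Let $\Omega=\Omega^1\sqcup\Omega^2$. A *system* consists of:

- a finite set $B$ of *colors*, with involutions $g_b$ ($b\in B$) of $\Omega$ that swap the two halves and generate a group $\Delta$;
- a $\Delta$-invariant family $P$ of disjoint nonempty subsets of $\Omega$, called *points*;
- a map $z:P\to B\cup\{*\}$ such that, for all $u\in P$ and $b\in B$,
$$z(g_bu)=z(u)\quad\text{or}\quad\{z(u),z(g_bu)\}=\{*,b\}.\tag{1}$$

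Points with $z(u)=*$ are *blanks*. A *solution* is an element of $\Delta^{(2)}$ that swaps the halves and preserves $z$.

**Theorem C.1.** *A system with $r$ blanks and more than $6000\,rt^5$ colors has a solution.*

*Proof of Theorem 3.1 from Theorem C.1.* Let $\Omega^1$ and $\Omega^2$ consist of the rows, columns and nonzero matrix positions of the two models. A position is adjacent to its row and its column. Each element has a *type* (row with its sense, column with its integrality, or position) and a *value* (its entry of $\mathbf b$, $\mathbf c$ or $\mathbf A$). Model isomorphisms are the bijections $\Omega^1\to\Omega^2$ that preserve adjacency, types and values.

Let $f_1,\dots,f_k$ be the values involving $\theta_i$, of degree at most $\delta$ in it. Write $f_a(b)$ for the result of substituting $\theta_i=b$. Suppose there are more than $\delta k^2r_iL$ roots.

At most $\delta k^2$ numbers $b$ make some $f_a(b)$ zero or two of them equal. Remove these roots. For each $b$, at most $\delta k^2$ numbers $b'$, including $b$ itself, satisfy $f_a(b)=f_{a'}(b')$ for some $a,a'$. A greedy choice therefore gives a set $B$ of more than $6000\,r_it^5$ roots for which all the $f_a(b)$ are distinct and nonzero.

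For $b\in B$, let $g_b$ be the corresponding isomorphism together with its inverse. It can confuse $f_a$ with $f_a(b)$, and it preserves every other value. Let $P$ consist of the singletons with a value $f_a$, marked $*$, and those with a value $f_a(b)$, colored $b$. Then (1) holds and there are $r_i$ blanks.

The group $\Delta$ preserves adjacency, types, the index $a$ on $P$, and the values outside $P$. A solution preserves all of these as well as $z$. It is thus a model isomorphism, a contradiction. ∎

### C.2 Proof Preparation for Theorem C.1

We use three published results. The last two depend on the classification of finite simple groups.

**Fact 1** (Dixon and Mortimer, 1996, Theorem 5.2A). Let $|M|=m\ge10$ and $1\le y\le m/4$. If $H\le\mathrm{Alt}(M)$ has index less than $\binom my$, then there is an $H$-invariant set $Y$ with $|Y|<y$ and $\mathrm{Alt}(M\setminus Y)\le H$.

The set $Y$ is the complement of the largest orbit of $H$. We call it the *support* of $H$. Note that $\binom my\ge4^y$.

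**Fact 2** (Maróti, 2002, Theorem 1.1). A primitive group $G$ of degree $n$ satisfies one of the following:

- $|G|<n^{1+\lfloor\log n\rfloor}$;
- $G$ is a Mathieu group;
- $\mathrm{Alt}(m)^j\le G\le\mathrm{Sym}(m)\wr\mathrm{Sym}(j)$, acting on the $j$-tuples of $k$-subsets of $\{1,\dots,m\}$, with $1\le k\le m/2$.

**Fact 3** (Babai, 2016, Theorem 1.3.1(a) of the arXiv version). Let $\Lambda\le\mathrm{Sym}(\Omega)$ map onto $\mathrm{Alt}(n)$, where $n>\max\{8,2+\log N\}$. Call $v\in\Omega$ *unaffected* if $\Lambda_v$ still maps onto $\mathrm{Alt}(n)$. Then the pointwise stabilizer of all unaffected elements maps onto $\mathrm{Alt}(n)$.

**Lemma C.2 (Odd Permutations).** *Let $\Lambda\le\mathrm{Sym}(\Omega)$ induce $\mathrm{Alt}(M)$ on an invariant family $M$ of at least $15t^2$ disjoint nonempty sets. Then $\Lambda^{(2)}$ induces $\mathrm{Sym}(M)$.*

*Proof.* For $v\in\Omega$, the image of $\Lambda_v$ in $\mathrm{Alt}(M)$ has index at most $N$. By Fact 1 it has a support $T(v)$ of size at most $t$, and $T(\lambda v)=\lambda T(v)$. If $v\in\alpha\in M$, then $\alpha\in T(v)$. For $S\subseteq M$, put $\Omega_S=\{v:T(v)\subseteq S\}$.

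Fix a transposition $\tau$ of $M$. A *section over $S$* is the restriction to $\Omega_S$ of an element of $\Lambda$ that agrees with $\tau$ on $S$.

Choose $Q^0\supset Q^1\supset\dots\supset Q^{2t}=\emptyset$ in $M$ with $|Q^{k-1}\setminus Q^k|=k$, so that $|Q^0|=2t^2+t$. Let
$$\mathcal C_k=\{S\subseteq M:\ |S\setminus Q^i|\le i\text{ for some }i\le k\}.$$
By induction on $k$, we construct a map $\psi$ on $\{v:T(v)\in\mathcal C_k\}$ that restricts to a section over each $S\in\mathcal C_k$. For $k=0$, take any section over $Q^0$.

Every set in $\mathcal C_k\setminus\mathcal C_{k-1}$ lies in some $J\cup Q^k\notin\mathcal C_{k-1}$, where $J=\{\alpha_1,\dots,\alpha_k\}$ is disjoint from $Q^{k-1}$. Fix such a $J$. Write $Q^{k-1}\setminus Q^k=\{\beta_1,\dots,\beta_k\}$, and put
$$W_i=(J\cup Q^{k-1})\setminus\{\beta_1,\dots,\beta_i\}.$$

**Claim.** For $0\le i\le k$, some $\lambda_i\in\Lambda$ agrees with $\tau$ on $W_i$, and with $\psi$ on $\Omega_{W_i-\alpha_h}$ for all $h\le i$.

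For $i=0$, take any element that agrees with $\tau$ on $W_0$. For $i\ge1$, the set $W_0-\alpha_i$ lies in $\mathcal C_{k-1}$. Let $\gamma\in\Lambda$ represent the section $\psi$ over it, and put $e=\lambda_{i-1}^{-1}\gamma$. Then $e$ fixes $W_{i-1}-\alpha_i$ pointwise. It is also the identity on $\Omega_{W_{i-1}-\alpha_i-\alpha_h}$ for each $h<i$.

Let $S=W_i-\alpha_i$. Since $|S|\le5t^2$, Fact 3 applies to the preimage of $\mathrm{Alt}(M\setminus S)$ in $\Lambda$, and all of $\Omega_S$ is unaffected. So some $\sigma\in\Lambda$ fixes $S$ and $\Omega_S$ pointwise and sends $\alpha_i$ to $\beta_i$.

The element $e'=\sigma^{-1}e\sigma$ fixes $W_i$ pointwise and equals $e$ on $\Omega_S$. For $h<i$ it is the identity on $\Omega_{W_i-\alpha_h}$, because $\sigma(W_i-\alpha_h)=W_{i-1}-\alpha_i-\alpha_h$. Thus $\lambda_i=\lambda_{i-1}e'$ proves the claim.

Now set $\psi(v)=\lambda_k(v)$ whenever $J\subseteq T(v)\subseteq J\cup Q^k$. For such $v$, we have $T(v)\setminus Q^i=(J\cup Q^k)\setminus Q^i$ for all $i\le k$. So $\psi(v)$ was undefined before, and $v$ determines $J$. There is therefore no conflict, and $\psi=\lambda_k$ on $\Omega_{J\cup Q^k}$. This completes the induction.

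The family $\mathcal C_{2t}$ contains every set of size at most $2t$. Hence $\psi$ is defined on $\Omega$ and agrees with an element of $\Lambda$ on every pair. It lies in $\Lambda^{(2)}$ and induces $\tau$. ∎

In a system, call a set $F$ of points *open* if it contains a blank, and *closed* otherwise. Its *count vector* records how often each value of $z$ occurs in it. For $D\subseteq B$, let $\Delta_{-D}=\langle g_b:b\notin D\rangle$.

By (1), a step $F\to g_bF$ preserves every color class other than that of $b$. If both ends of the step are closed, it preserves $z$.

**Lemma C.3 (Open Sets).** *Let $\mathcal F$ be a $\Delta$-orbit of sets of points with $n\ge1$ open members.*

1. *There is a set $D_0$ of at most $2n$ colors with the following property. Every $\Delta_{-D_0}$-orbit on $\mathcal F$ that contains an open member has a labeling by $(B\setminus D_0)\cup\{*\}$ satisfying (1). The label $*$ marks exactly the open members, and members of the orbit with equal labels have equal count vectors.*
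2. *If $F\in\mathcal F$ is open and $G=\Delta_F^F$ is transitive, then at most $2n+2\log|G|$ colors occur in open members.*

*Proof.* An *excursion* is a walk of steps between open members whose interior members are closed. The bijection it induces preserves all colors except those of its first and last steps. Choose $n-1$ excursions that form a spanning tree on the open members, and let $D_0$ consist of their first and last colors. All open members then have the same counts for the colors outside $D_0$.

On a $\Delta_{-D_0}$-orbit, the counts of the colors in $D_0$ are constant too. So the open members of the orbit share one count vector $\mu$. A closed member is reached from an open one by a step $g_b$ followed by steps between closed members. Its count vector is therefore $\mu$ with all blanks recolored $b$. This vector determines $b$, which we take as the label. Part 1 follows.

A closed walk at $F$ splits into excursions. So $G$ is generated by maps that follow the tree, make one excursion, and return along the tree. Each such map preserves all but at most two colors outside $D_0$. An irredundant generating subset has at most $\log|G|$ elements.

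Since $G$ is transitive and $F$ contains a blank, $G$ preserves no color that occurs in $F$. So at most $2\log|G|$ colors outside $D_0$ occur in $F$, and the same ones occur in every open member. ∎

### C.3 Proof of Theorem C.1

**A potential.** For an orbit $O$ with $|O|\ge2$, let $\rho(O)$ be the least order of $\Delta_U^U$ over all blocks of imprimitivity $U\subseteq O$ with $|U|\ge2$. We allow $U=O$. Put
$$\Phi(O)=4t\log|O|+\log\log\rho(O),$$
and put $\Phi(O)=0$ if $|O|=1$. The second term lies in $[0,2t]$. Hence $\Phi(O)\le6t^2$, and any orbit of at most half the size of $O$ has potential at most $\Phi(O)-1$.

Let $O'\subseteq O$ be an orbit of a subgroup $\Delta'$ with $|O'|>|O|/2$. A block $U$ that meets $O'$ does so in more than half of its points. For $|U|\ge2$, this gives
$$\rho(O')\le|(\Delta'_U)^U|.\tag{2}$$
So the potential never increases when we pass to an orbit of a subgroup.

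The potential $\Phi$ of a system is the sum, over its blanks, of the potentials of their orbits. Put $K=1000t^3$. Call a system *bad* if it has no solution and $|B|>K\Phi$. A counterexample to Theorem C.1 is bad.

Suppose a bad system exists on $\Omega$, and fix one with least potential. Orbits without blanks are monochromatic, so we may delete them, along with orbits of size one. Some orbit remains, since otherwise every $g_b$ is a solution.

Consider any system with colors $B\setminus D$ and potential $\Phi'$ whose solvability would imply that of ours. Then
$$\Phi-\Phi'\le|D|/K,\tag{3}$$
since otherwise it would be a bad system of smaller potential.

One such system is obtained by *discarding* $D$: pass to $\Delta_{-D}$ and keep those of its orbits that contain blanks. These orbits contain no color from $D$. The other orbits are monochromatic and are preserved by the 2-closure.

In Lemmas C.4–C.7, $O$ is an orbit of our system and $s$ is its number of blanks.

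**Lemma C.4.** *For a blank $x\in O$ and a color $c$, the $\Delta_{-\{c\}}$-orbit of $x$ contains more than half of $O$. Hence $c$ covers less than half of $O$.*

*Proof.* Otherwise discarding $c$ lowers the potential by at least 1, contradicting (3). ∎

**Lemma C.5.** *Every block $U\subseteq O$ with $|U|\ge2$ satisfies $\log|\Delta_U^U|\ge Ks/3$. In particular, $|U|\ge333st^2$.*

*Proof.* Discard the set $D$ of colors that occur in open conjugates of $U$. By Lemma C.3, $|D|\le2s+2\log|\Delta_U^U|$.

Intersect each remaining orbit inside $O$ with the conjugates of $U$. An intersection that contains a blank is entirely blank. By (1), all the intersections are then monochromatic. Merge each nonempty one into a single point. A solution of the resulting system solves ours.

Inside $O$, the new orbits have at most $|O|/2$ points each and at most $s$ blanks in total. So the potential drops by at least $s$. By (3), $Ks\le|D|$, which gives the first claim. The second follows from $\log|\Delta_U^U|\le t|U|$. ∎

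Fix a block $U$ attaining $\rho(O)$, and put $G=\Delta_U^U$. This group is primitive, since a smaller block inside $U$ would carry a quotient of a proper subgroup of $G$. By Lemma C.5, it falls under the last case of Fact 2.

From $|U|\le N$ we get $jk\le t$ and $j\log m\le t$, so $\log|G|\le mt+t^2$. Therefore
$$m\ge250st^2,\qquad\log|G|\le2mt.\tag{4}$$
The socle $\mathrm{Alt}(m)^j$ has trivial centralizer in $G$ and lies in every nontrivial normal subgroup of $G$.

Call $H\le\Delta_U$ *large* if $|G:H^U|\le2^{m/(50t)}$. Apply Fact 1 with $y=\lfloor m/(10t)\rfloor$ to each factor of the socle. For large $H$, it shows that $H^U$ contains, in every factor, the alternating group on all but fewer than $m/(10t)$ of the $m$ elements. Since $jk\le t$, the group $H$ has an orbit covering at least $9/10$ of $U$.

Say that a set $F\subseteq O$ *follows* $U$ if every large $H$ that stabilizes $F$ has an orbit covering at least $3/4$ of $F$.

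**Lemma C.6.** *Let $\mathcal F$ be a $\Delta$-orbit of subsets of $O$ of size at least $8st$, with each point in at most $t$ members. Then at most $st$ members follow $U$.*

*Proof.* Suppose more do. At most $st$ members are open. So for each blank $x\in O$, some closed $F_x\in\mathcal F$ follows the conjugate $U_x$ of $U$ that contains $x$.

Let $D$ consist of the set $D_0$ from Lemma C.3 and the labels of those $F_x$ that have one. Then $|D|\le3st$. The $\Delta_{-D}$-orbit of each $F_x$ contains only closed members, so $\Delta_{-D}$ preserves $z$ on $F_x$.

Discard $D$. By (3), some blank $x\in O$ loses potential at most $\varepsilon=3t/K<1$. Its new orbit therefore contains more than half of $O$. Let $H=(\Delta_{-D})_{U_x}$. By (2),
$$\log|H^{U_x}|\ge2^{-\varepsilon}\log|G|\ge(1-\varepsilon)\log|G|.$$
The stabilizer of $F_x$ has index at most $|\mathcal F|\le tN\le2^{2t}$ in $H$. By (4),
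$$\varepsilon\log|G|+2t\le0.006\,m/t+0.008\,m/t<m/(50t).$$
So this stabilizer is large. It preserves $z$ on $F_x$, and hence one color $c$ covers at least $3/4$ of $F_x$.

The count of $c$ changes only along steps $g_c$, and then by at most the number of blanks in the two sets involved. Along a path in $\mathcal F$ without repeated members, the total change is at most $2st$. Thus $c$ covers at least half of every member. All points lie in equally many members, so $c$ covers at least half of $O$. This contradicts Lemma C.4. ∎

**Lemma C.7.** *Every minimal normal subgroup $X$ of $\Delta^O$ is the direct product of the groups $\mathrm{Alt}(V)$ over its orbits $V$, and $|V|\ge250t^2$.*

*Proof.* We work in $\Delta^O$.

*Step 1: $U$ lies in one $X$-orbit.* Suppose not. By primitivity, each $X$-orbit meets each conjugate of $U$ at most once. For $\xi\in X$, the blocks $U$ and $\xi U$ meet the same $X$-orbits. This gives a bijection between them that commutes with their common stabilizer, so $\xi U$ follows $U$.

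An $X$-orbit is a block, so it has more than $st$ points by Lemma C.5. Hence there are more than $st$ blocks $\xi U$, contradicting Lemma C.6.

*Step 2: $X$ is a product of alternating groups.* By Step 1, $X_U^U$ is a nontrivial normal subgroup of $G$, so it contains $\mathrm{Alt}(m)^j$. Write $X=\prod_iT_i$ with isomorphic simple factors. Each factor has $\mathrm{Alt}(m)$ as a section, and has a faithful primitive action of degree at most $N$. By (4) and Fact 2, $T_i=\mathrm{Alt}(M_i)$ with $|M_i|=m'\ge m$. Conjugation gives an action of $\Delta$ on $M=\bigsqcup_iM_i$.

For a point or block $u$, let $S(u)\subseteq M$ be the union of the supports of the groups $(T_i)_u$. These exist by Fact 1, and $S$ is equivariant. The set $S(u)$ has at least $2^{|S(u)|}$ images under $X$, so $|S(u)|\le t$.

*Step 3: large subgroups move most of some $M_i$.* The group $X^\circ=\prod_i\mathrm{Alt}(M_i\setminus S(U))$ is normal in $\Delta_U$. Its index in $X_U$ is at most $t!<m!/2$, so it acts nontrivially on $U$. Its image is a product of simple groups that contains the socle of $G$. The socle has trivial centralizer, so the two are equal.

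Fix $i$ such that $\mathrm{Alt}(M_i\setminus S(U))$ maps isomorphically onto a factor of the socle. Then $m'\le m+t$.

The factors of $X^\circ$ that act nontrivially on $U$ form a normal subgroup of $\Delta_U$. It meets the kernel of the action on $U$ trivially, and so commutes with it. Hence this kernel fixes $M_i\setminus S(U)$ pointwise. Consequently, every large $H$ has an orbit containing at least $0.9m$ elements of $M_i$.

*Step 4: $O$ is a copy of $M$.* Choose $u\in U$ and $\beta\in S(u)\cap M_i$, and put $Y=S(u)-\beta$. Let $F$ be the orbit of $u$ under $\mathrm{Alt}(M_i\setminus Y)$. The stabilizer of $u$ in this group equals that of $\beta$. So $F$ consists of one point with support $Y\cup\{\gamma\}$ for each $\gamma\in M_i\setminus Y$. In particular, $F$ determines $Y$ and $i$, and its stabilizer acts on it as on $M_i\setminus Y$. Call $i$ the *direction* of $F$.

Let $\mathcal F$ be the $\Delta$-orbit of $F$. A member is determined by any one of its points together with the corresponding element $\gamma$ of that point's support. So each point lies in at most $t$ members. Also $|F|\ge m'-t\ge8st$.

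By Step 3 and the inequality $0.9m\ge\frac34(m+t)$, every member of direction $i$ follows $U$. By Lemma C.6, there are at most $st$ such members.

If $Y$ were nonempty, the images of $F$ under $X$ would give at least $m'>st$ of them. So every point has a one-element support. The points with support $\{\beta\}$ form a block and lie on distinct members of direction $i$. This block has at most $st$ points, so by Lemma C.5 it has only one. Thus $S$ identifies $O$ with $M$, and the lemma follows. ∎

**Completing the proof.** First, no two orbits of $P$ are isomorphic as $\Delta$-sets. Suppose $\iota:O_1\to O_2$ is an equivariant bijection. If $x$ is blank and $\iota(x)$ has color $c$, then $\iota$ maps the $\Delta_{-\{c\}}$-orbit of $x$ into the color class of $c$. This contradicts Lemma C.4. By symmetry, $\iota$ matches the blanks of the two orbits, and then (1) gives $z\circ\iota=z$.

The 2-closure commutes with $\iota$, so deleting $O_2$ does not change the solutions. It lowers the potential, contradicting (3) with $D=\emptyset$.

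Next, let $X$ be a minimal normal subgroup of $\Delta^P$. On each orbit it acts trivially or faithfully. In the faithful case Lemma C.7 applies, and $u\mapsto X_u$ is an equivariant bijection from the orbit to a family of subgroups of $X$. This family consists of the products of a point stabilizer in one alternating factor with all the other factors, so it does not depend on the orbit.

Therefore $X$ acts nontrivially on exactly one orbit $O$. For each $X$-orbit $V\subseteq O$, the group $\Delta^P$ thus contains $\mathrm{Alt}(V)$, fixing all other points.

Let $\Lambda$ consist of the elements of $\Delta$ that preserve $\Omega^1$, fix every point outside $V$, and act evenly on $V$. Since $\mathrm{Alt}(V)$ has no subgroup of index 2, $\Lambda$ induces all of it. By Lemma C.2, every permutation of $V$ is induced by an element of $\Delta^{(2)}$ that preserves $\Omega^1$ and fixes all other points.

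Finally, let $s$ be the number of blanks in $O$, and apply Lemma C.3 to the family of these sets $V$. Discard the resulting set $D_0$ of at most $2s$ colors, and replace $O$ by the labeled sets $V$, each regarded as one point. The potential drops by at least $s$.

A solution of this new system preserves $z$ outside $O$, and maps each $V$ to a set with the same count vector. Composing it with suitable permutations of the sets $V$ gives a solution of our system. So (3) applies and yields $s\le2s/K$, which is false. Hence no bad system exists. ∎
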